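# The Reliable Facility Location Problem When Failures Are Frequent: Thresholds, Budgets, and Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the approximability of reliable facility location depends on the failure probabilities, and show that frequent failures make the problem easier to approximate. Suppose that facilities fail independently, with site-dependent probabilities of at least $p>0$, and that $\mathrm P\ne\mathrm{NP}$. For arbitrary service costs the approximation threshold is exactly $\ln(1/p)/(1-p)$. For metric costs it is $1+\Theta(1-p)$ as $p\to1$. Already for $p\ge0.27$ it is below 1.45, and hence below the threshold for facilities that never fail. A metric ratio of $1+O(1-p)$ remains attainable as $p\to1$ under any fixed number of hard budgets, although without the triangle inequality a single cardinality constraint rules out every constant ratio. Finally, for metric costs and a common failure probability $p\in[0,1)$, the adding and substitution heuristic of Shen, Zhan, and Zhang, run to a local optimum, is within a factor $3/(1+2p)$ of optimal.

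*Key words:* reliable facility location; approximation threshold; pipage rounding; local search

## 1. Introduction

Facility location models weigh the cost of opening facilities against the cost of serving clients from them. In the uncapacitated reliable facility location problem (URFLP) of Shen et al. (2011), each open facility $i$ fails independently with probability $p_i$. A client then uses the nearest surviving facility or pays a penalty. With no failures and large penalties this is the uncapacitated facility location problem (UFLP), whose metric approximation threshold is about 1.463.

Failures are usually treated as an added difficulty. Shen et al. give a 4-approximation algorithm for equal failure probabilities, with the same guarantee whatever that probability is. Their experiments, however, point the other way. On their 50-node instance, greedy adding is almost 5% above the optimum when facilities never fail, yet it is optimal at every tested failure probability above 0.5. Once substitutions are allowed, it is optimal throughout. We ask whether this reflects a worst-case phenomenon: *how does the best achievable approximation ratio depend on the failure probability?*

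Suppose that $p_i\ge p$ for all $i$, and put $q=1-p$. For $0<p<1$ define
$$
\gamma(p)=\frac{\ln(1/p)}{1-p},\qquad
\lambda(p)=3^{\,1-1/\gamma(p)}\,e^{(\ln p)^2/8},\qquad
\alpha(p)=1+\frac{(\gamma(p)-1)(\lambda(p)-1)}{\gamma(p)+\lambda(p)-2}.
$$
All three functions decrease to 1 as $p\to1$. The ratios of our polynomial-time algorithms hold up to an arbitrarily small $\varepsilon>0$. Our hardness results assume $\mathrm P\ne\mathrm{NP}$ and hold even when all $p_i=p$.

1. **Arbitrary service costs.** The approximation threshold of the URFLP is exactly $\gamma(p)$ (Theorems 1 and 4).
2. **Metric costs.** For $p\ge0.21$ there is an $\alpha(p)$-approximation algorithm. As $p\to1$, the threshold lies between $1+(0.158-o(1))q$ and $1+(0.262+o(1))q$ (Theorems 3 and 4). Since $\alpha(0.27)<1.45$, for $p\ge0.27$ our ratio is better than any guarantee that also covers the UFLP can be.
3. **Hard budgets.** With metric costs, $m$ knapsack constraints, and $p^{m+1}\ge0.21$, we obtain the ratio $p^{-m}\lambda(p^{m+1})$ and violate no budget. For the reliable $k$-median problem the ratio improves to $\lambda(p^2)$. If all $p_i=p\ge0.21$, it improves to $\lambda(p)$. For this problem, too, the metric threshold is $1+\Theta(q)$ as $p\to1$, while for arbitrary costs no constant ratio is possible at any $p$ (Theorems 3 and 4).
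4. **The heuristic.** With metric costs and all $p_i=p\in[0,1)$, the locality gap of adding, dropping, and substituting lies between $1+2q/(3e)$ and $3/(1+2p)$. For arbitrary costs and $p_i\ge p>0$ it is exactly $1/p$ (Theorems 5 and 6 and Proposition 1).

**Table 1. Values of the bounds**

| $p$ | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|
| URFLP, arbitrary costs: threshold | 1.720 | 1.387 | 1.189 | 1.054 |
| Metric URFLP: algorithm | 1.400 | 1.207 | 1.100 | 1.029 |
| Metric URFLP: hardness | 1.174 | 1.107 | 1.056 | 1.016 |
| Metric reliable $k$-median, $p_i\ge p$: algorithm | – | 2.106 | 1.458 | 1.121 |
| Metric reliable $k$-median, $p_i=p$: algorithm | 1.899 | 1.443 | 1.210 | 1.059 |
| Metric URFLP, $p_i=p$: any local optimum | 1.875 | 1.500 | 1.250 | 1.072 |

One idea drives both metric algorithms. If facilities are exchanged in order of proximity, then the exchanges that affect a client's ball of radius $t$ essentially avoid the concentric ball of radius $t/3$. The error at radius $t$ can therefore be charged to the client's cost at radius $t/3$, with a coefficient that vanishes as $p\to1$.

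We discuss earlier work in §2 and set up the model in §3. The algorithms are in §4, the hardness results in §5, and the analysis of the heuristic in §6. Open questions appear in §7.

## 2. Literature Review

Reliable location models were introduced by Snyder and Daskin (2005) and developed by Berman et al. (2007) and Cui et al. (2010), among others. Shen et al. (2011) obtain their factor 4 through fault-tolerant facility location, which has backup levels but no explicit failure probabilities. For that problem Byrka et al. (2010) achieve 1.7245. For the metric UFLP, the lower bound 1.463 is due to Guha and Khuller (1999). Hajiaghayi et al. (2026), building on OpenAI (2026), attain it and also document its validity under $\mathrm P\ne\mathrm{NP}$. We know of no earlier guarantee for the URFLP that tends to 1 as failures become frequent.

For a cardinality constraint, Byrka et al. (2018) extend the algorithm of Hajiaghayi et al. (2014) to a 93-approximation for metric ordered weighted $k$-median. This covers equal failure probabilities when the penalties exceed all distances. For arbitrary costs and geometric weights, they prove inapproximability when $p<1/e$.

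The closest precedent for our question concerns maximization. Barman et al. (2021) show that the expected coverage by $k$ sets, each working with probability $q$, has approximation threshold $(1-e^{-q})/q$. This also tends to 1, but it gives no multiplicative bound on the expected *uncovered* demand, which is the quantity that matters here.

Our rounding is a form of pipage rounding (Ageev and Sviridenko 2004), guided by a concave pessimistic estimator as in Harvey and Olver (2014). Rounding nearby facilities against one another appears in Byrka et al. (2010) and Charikar and Li (2012), and dependent rounding with several knapsack constraints in Harris et al. (2017). Our contribution is the two-radius estimator of §4.2 and its analysis. Our hardness proof adapts the iterated covering argument of Guha and Khuller (1999). At $p=0$, our local search bound and example reduce to the locality gap 3 of Arya et al. (2004).

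## 3. Formulations

Let $F$ be the set of facilities and $D$ the set of clients. Facility $i$ has opening cost $f_i$ and failure probability $p_i<1$. Client $j$ has demand $d_j$, unit penalty $r_j$, and unit service costs $c_{ij}$. All data are nonnegative rationals. We call the costs *metric* if
$$
c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}\qquad\text{for all } i,i'\in F,\ j,j'\in D. \tag{1}
$$

### 3.1. Ball Formulation

Let $B_j(t)=\{i\in F:c_{ij}\le t\}$. For a quantity $g=g_j(t)$ that depends on a client and a radius, write
$$
\langle g\rangle=\sum_{j\in D}d_j\int_0^{r_j}g_j(t)\,dt .
$$
Inside these brackets we abbreviate $B=B_j(t)$ and $I=B_j(t/3)$. A change of variable shows that for $g\ge0$,
$$
\langle g_j(t/3)\rangle\le3\langle g_j(t)\rangle. \tag{2}
$$

Given the set $S$ of open facilities, each client takes the nearest operational one, or the penalty if that is cheaper (Shen et al. 2011, §3.3). Its unit cost exceeds $t<r_j$ exactly when all facilities in $S\cap B_j(t)$ fail. The URFLP is therefore to minimize
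$$
v(S)=f(S)+C(S),\qquad f(S)=\sum_{i\in S}f_i,\qquad C(S)=\Big\langle\prod_{i\in S\cap B}p_i\Big\rangle .
$$
In the *budgeted* URFLP, the incidence vector of $S$ must lie in
$$
P=\{y\in[0,1]^F:Ay\le K\},
$$
where $A\ge0$ has $m$ rows and $K\ge0$. The URFLP is the case $m=0$. The *reliable $k$-median problem* has $f=0$ and the single constraint $|S|\le k$.

### 3.2. Convex Relaxation

Suppose that $p_i\ge p>0$, and put $w_i=\ln(1/p_i)>0$. We use the relaxation
$$
\min_{y\in P}\ f\cdot y+C(y),\qquad C(y)=\Big\langle\prod_{i\in B}p_i^{y_i}\Big\rangle=\Big\langle\exp\Big(-\sum_{i\in B}w_iy_i\Big)\Big\rangle. \tag{3}
$$
The objective agrees with $v$ at integral points. It is a linear function plus a nonnegative combination of at most $|D|(|F|+1)$ exponentials of linear functions, so it is convex. It is also at least $p^{|F|}\sum_jd_jr_j$. The ellipsoid method therefore solves (3) within a factor $1+\varepsilon$ in polynomial time (Grötschel et al. 1988).

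## 4. Approximation Algorithms

Throughout this section $p_i\ge p>0$. We argue in exact arithmetic and discuss precision at the end.

### 4.1. Arbitrary Service Costs

**Lemma 1.** *Given $y\in[0,1]^F$, one can find $S\subseteq F$ with $v(S)\le\gamma(p)\,f\cdot y+C(y)$.*

*Proof.* Open each facility $i$ independently with probability
$$
z_i=\frac{1-p_i^{y_i}}{1-p_i}\in[0,1].
$$
Then $i$ is closed or failed with probability $1-z_i(1-p_i)=p_i^{y_i}$, so $\mathbb E\,C(S)=C(y)$. Also $z_i\le w_iy_i/(1-p_i)=\gamma(p_i)y_i\le\gamma(p)y_i$. The expected cost is an explicit multilinear function of $z$, so the method of conditional expectations derandomizes the choice. □

Applying the lemma to a solution of (3) gives our first result.

**Theorem 1.** *With arbitrary service costs and $p_i\ge p>0$, the URFLP has a deterministic polynomial-time $(\gamma(p)+\varepsilon)$-approximation algorithm.*

### 4.2. Metric Service Costs

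Lemma 1 spends more on facilities than $y$ does, which a hard budget does not allow. We now round so that the loss falls on the service cost instead.

Assume (1). Let $n$ be an integer at least the rank of the matrix formed by $w$ and the rows of $A$. The choice $n=m+1$ always qualifies. Assume that $p^n\ge0.21$, and put
$$
\theta=1-\frac1{\gamma(p^n)},\qquad \kappa=e^{(\ln p^n)^2/8},
$$
so that $\lambda(p^n)=3^\theta\kappa$. For $z\in[0,1]$ define
$$
g_i(z)=1-z+zp_i^n,\qquad \psi_i(z)=g_i(z)^{1/n},\qquad h_i(z)=g_i(z)\,p_i^{-nz}.
$$
Thus $\psi_i(z)=p_i^z\,h_i(z)^{1/n}$, and $h_i(0)=h_i(1)=1$.

**Lemma 2.** *On $[0,1]$ the following hold.*

(i) *$h_i$ is positive, concave, and at most $\kappa$.*

(ii) *$p_i\le\psi_i(z)\le p_i^{(1-\theta)z}$.*

*Proof.* Put $W=nw_i\le\ln(1/0.21)$ and $s=1-e^{-W}$. Then $h_i(z)=(1-sz)e^{Wz}$ and
$$
h_i''(z)=We^{Wz}\big(W(1-sz)-2s\big).
$$
The concave function $2(1-e^{-W})-W$ vanishes at 0 and is positive at $\ln(1/0.21)<1.57$. Hence $W\le2s$ and $h_i''\le0$. If $X$ is a Bernoulli variable with mean $z$, then $h_i(z)=\mathbb E\,e^{-W(X-z)}\le e^{W^2/8}\le\kappa$ by Hoeffding's lemma. This proves (i).

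The lower bound in (ii) follows from $g_i\ge p_i^n$. For the upper bound,
$$
\psi_i(z)\le e^{-z(1-p_i^n)/n}=p_i^{z/\gamma(p_i^n)}\le p_i^{z/\gamma(p^n)}.\qquad\square
$$

Call facility $i$ *fractional* if $0<y_i<1$. Call the pair $(j,t)$ *crowded* if the inner ball $I$ contains more than $n$ fractional facilities. Define
$$
\varphi_j(t)=
\begin{cases}
\displaystyle\kappa\prod_{i\in I}p_i^{y_i}\prod_{i\in B\setminus I}\psi_i(y_i)&\text{if $(j,t)$ is crowded,}\\[3mm]
\displaystyle\prod_{i\in B}\psi_i(y_i)&\text{otherwise,}
\end{cases}
\tag{4}
$$
and let $\Phi(y)=f\cdot y+\langle\varphi\rangle$. For each client, $\varphi_j$ is a step function with $O(|F|)$ steps, so $\Phi$ can be evaluated in polynomial time. Lemma 2(i) has the following consequence.

(∗) *If $I$ contains at most $n$ fractional facilities, the second expression in (4) is at most the first.*

Indeed, each fractional $i\in I$ contributes an extra factor $h_i(y_i)^{1/n}\le\kappa^{1/n}$, and each integral one contributes the factor 1.

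**Phase 1**

- Start from a point $y^0\in P$, such as a solution of (3).

**Lemma 3.** $\Phi(y^0)\le f\cdot y^0+\lambda(p^n)\,C(y^0)$.

*Proof.* Let $E_j(t)=\prod_{i\in B_j(t)}p_i^{y^0_i}$. By (∗) and Lemma 2(ii), every pair satisfies
$$
\varphi_j(t)\le\kappa\,E_j(t/3)\left(\frac{E_j(t)}{E_j(t/3)}\right)^{1-\theta}=\kappa\,E_j(t/3)^\theta E_j(t)^{1-\theta}.
$$
Hölder's inequality and (2) give $\langle\varphi\rangle\le\kappa\,(3\langle E\rangle)^\theta\langle E\rangle^{1-\theta}=3^\theta\kappa\,C(y^0)$. □

**Phase 2.** While more than $n$ facilities are fractional, do the following.

- Among all balls that contain more than $n$ fractional facilities, take one of least radius, say $B_{j^*}(t^*)$. Let $G$ consist of $n+1$ of its fractional facilities.
- Choose $\delta\ne0$, supported on $G$, with $w\cdot\delta=0$ and $A\delta=0$. Such a vector exists by the choice of $n$.
- The line $y+\tau\delta$ meets $[0,1]^F$ in a segment. Move $y$ to the endpoint with the smaller value of $\Phi$.

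Each iteration keeps $y$ in $P$ and makes another coordinate integral.

**Lemma 4.** *No iteration of Phase 2 increases $\Phi$.*

*Proof.* Keep the classification of pairs as it is at the start of the iteration. We claim that every $\varphi_j(t)$ is then a concave function of $\tau$ on the segment. Given the claim, the potential with this fixed classification is at most $\Phi(y)$ at one of the endpoints. At that endpoint some pairs may cease to be crowded, and no pair becomes crowded. By (∗), reclassifying cannot increase the potential. It remains to prove the claim.

*Case 1: $(j,t)$ is not crowded, or $G\cap I=\varnothing$.* Up to a positive constant,
$$
\varphi=\prod_{i\in G\cap B}g_i(y_i+\tau\delta_i)^{1/n}.
$$
Let $u_i$ be the derivative of $\ln g_i(y_i+\tau\delta_i)$ with respect to $\tau$. Since $g_i$ is affine,
$$
n^2\,\varphi''/\varphi=\Big(\sum_iu_i\Big)^2-n\sum_iu_i^2 .
$$
Because $w>0$ and $w\cdot\delta=0$, the vector $\delta$ has entries of both signs. So at most $n$ of its entries are positive and at most $n$ are negative. The same holds for the $u_i$, whose signs are opposite to those of the $\delta_i$. Apply the Cauchy–Schwarz inequality to those $u_i$ that have the sign of $\sum_iu_i$. This gives $(\sum_iu_i)^2\le n\sum_iu_i^2$, so $\varphi''\le0$.

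*Case 2: $(j,t)$ is crowded and some $i\in G$ lies in $I$.* The ball $I$ was a candidate in the choice of $B_{j^*}(t^*)$, so $t^*\le t/3$. By (1), every $i'\in G$ satisfies
$$
c_{i'j}\le c_{i'j^*}+c_{ij^*}+c_{ij}\le t.
$$
Thus $G\subseteq B$. Since $w\cdot\delta=0$, the product $\prod_{l\in B}p_l^{y_l}$ is constant on the segment. Up to a positive constant, therefore,
$$
\varphi=\prod_{l\in G\setminus I}h_l(y_l+\tau\delta_l)^{1/n}.
$$
There are at most $n$ factors. After padding with ones, this is a geometric mean of $n$ positive concave functions, and so it is concave. □

**Phase 3**

- While $y$ is not a vertex of $P$, choose $\delta\ne0$ with $y\pm\delta\in P$. The line $y+\tau\delta$ meets $P$ in a segment. Move $y$ to the endpoint with the smaller value of $\Phi$.
- Open $S=\{i:y_i=1\}$.

**Lemma 5.** *Phase 3 makes at most $n$ moves and does not increase $\Phi$. The set $S$ meets the budgets, and $v(S)\le p^{-m}\Phi(y)$ for the final $y$. If all vertices of $P$ are integral, then $v(S)=\Phi(y)$.*

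*Proof.* Each direction $\delta$ vanishes on the integral coordinates. Hence at most $n$ coordinates vary and no pair is crowded. Each $\varphi_j(t)$ is then a constant times a geometric mean of $n$ positive affine functions, so $\Phi$ is concave on every segment used. Each move lowers the dimension of the smallest face of $P$ that contains $y$, and this dimension starts at no more than $n$.

A vertex of $P$ has at most $m$ fractional coordinates. Setting them to zero preserves the budgets and does not increase $f\cdot y$. By Lemma 2(ii), it multiplies each $\varphi_j(t)$ by at most $p^{-m}$. Finally, $\Phi=v$ at integral points. □

Lemmas 3–5 together prove the rounding theorem.

**Theorem 2.** *Suppose that the costs are metric, $p_i\ge p$, and $p^n\ge0.21$, with $n$ as above. From any $y\in P$, the algorithm finds a set $S$ that meets all budgets and satisfies*
$$
v(S)\le p^{-m}\big(f\cdot y+\lambda(p^n)\,C(y)\big).
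$$
*The factor $p^{-m}$ can be omitted if all vertices of $P$ are integral.*

**Theorem 3.** *For metric costs and $p_i\ge p$, deterministic polynomial-time algorithms achieve the following ratios, up to any $\varepsilon>0$:*

(a) *$\alpha(p)$ for the URFLP, if $p\ge0.21$;*

(b) *$p^{-m}\lambda(p^{m+1})$ for the URFLP with $m$ budgets, if $p^{m+1}\ge0.21$;*

(c) *$\lambda(p^2)$ for reliable $k$-median, if $p^2\ge0.21$;*

(d) *$\lambda(p)$ for reliable $k$-median, if all $p_i=p\ge0.21$.*

*Proof.* Apply Theorem 2 to a solution $y$ of (3). For (b), take $n=m+1$. In (c) and (d) the polytope $P$ is integral. For (c), take $n=2$. In (d), the vector $w$ is parallel to the only row of $A$, so $n=1$ suffices.

For (a), take $m=0$ and $n=1$, and write $\gamma=\gamma(p)$ and $\lambda=\lambda(p)$. Lemma 1 gives a solution of cost at most $\gamma f\cdot y+C(y)$. Theorem 2 gives one of cost at most $f\cdot y+\lambda C(y)$. Average these bounds with weights proportional to $\lambda-1$ and $\gamma-1$, respectively. This shows that the cheaper solution costs at most $\alpha(p)(f\cdot y+C(y))$. □

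As $p\to1$, we have $\gamma(p)=1+q/2+O(q^2)$ and $\lambda(p)=1+\tfrac12q\ln3+O(q^2)$. Hence
$$
\alpha(p)=1+\frac{\ln3}{2(1+\ln3)}\,q+O(q^2),\qquad\text{where }\ \frac{\ln3}{2(1+\ln3)}<0.262 .
$$
For fixed $m$, the ratios in (b)–(d) are also $1+O(q)$.

**Remark (precision).** Round each $w_i$ down to a positive rational within $\varepsilon/|F|$, rounding equal values equally. This preserves $p_i\ge p$ and changes every cost by a factor of at most $e^\varepsilon$. The directions $\delta$ can then be taken, up to scaling, with entries that are subdeterminants of a fixed rational matrix. Each move multiplies the common denominator of $y$ by a number of polynomial length, and there are $O(|F|)$ moves. Comparing potentials, or conditional expectations, to relative accuracy $\varepsilon/|F|$ loses a further factor $1+O(\varepsilon)$.

## 5. Hardness of Approximation

Fix a rational $p\in(0,1)$. We use the theorem of Dinur and Steurer (2014): for every $\eta>0$, it is NP-hard to approximate set cover on a universe $U$ within a factor $(1-\eta)\ln|U|$.

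A *covering instance* is a set system on $U$, together with an integer $k$ such that some $k$ of the sets cover $U$. For a list $S$ of sets, with repetitions allowed, let $N_e$ be the number of entries that contain the element $e$. Put
$$
u(S)=\frac1{|U|}\sum_{e\in U}p^{N_e}.
$$

**Lemma 6.** *Let $0<\delta\le1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every covering instance, a list $S$ with $u(S)\le e^{-q|S|/k}-\delta$.*

*Proof.* Suppose that one does, and put $\beta=q|S|/k$. Form $T$ by keeping each entry of $S$ independently with probability $q$. Let $z=|T|/k$, and let $x$ be the fraction of $U$ that $T$ leaves uncovered. Then $\mathbb Ez=\beta$ and $\mathbb Ex=u(S)$. By conditional expectations, allowing a total numerical error of $\delta/2$, we find $T$ with
$$
x+e^{-\beta}z\le e^{-\beta}(1+\beta)-\delta/2 .
$$
By convexity, $e^{-z}\ge e^{-\beta}(1+\beta-z)$, so $x\le e^{-z}-\delta/2$. Consequently $z\le Z:=\ln(2/\delta)$, and
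$$
x\le e^{-z-\delta/2}\le e^{-(1+\delta/(2Z))z}.
$$

Repeat this procedure on the uncovered elements, which can still be covered by $k$ sets. Every round covers at least one element. Every round but the last leaves at least one element uncovered, so the values of $z$ in these rounds sum to at most $\ln|U|/(1+\delta/(2Z))$. The resulting cover has size at most
$$
k\left(\frac{\ln|U|}{1+\delta/(2Z)}+Z\right).
$$
Trying all values of $k$ gives a $(1-\eta)\ln|U|$-approximation for some $\eta>0$ and all large $|U|$. Bounded universes can be solved by enumeration. This contradicts the theorem of Dinur and Steurer. □

**Theorem 4.** *Assume $\mathrm P\ne\mathrm{NP}$, and let all $p_i=p$. Let $\sigma=0$ for arbitrary costs and $\sigma=1/2$ for metric costs. For every integer $a\ge1$ and rational $\zeta\in(0,1]$, no polynomial-time algorithm has a constant ratio below*
$$
\frac{\sigma+\zeta+\zeta\ln(1/\zeta)}{\sigma+p^a+aq\zeta}\ \text{ for the URFLP},\qquad
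\frac{\sigma+e^{-aq}}{\sigma+p^a}\ \text{ for reliable $k$-median}. \tag{5}
$$
*In particular:*

(a) *For arbitrary costs, the URFLP has no ratio below $\gamma(p)$, and reliable $k$-median has no constant ratio.*

(b) *For metric costs and $p\to1$, the two thresholds are at least $1+(0.158-o(1))q$ and $1+(0.231-o(1))q$, respectively.*

*Proof.* Given a covering instance, create $a$ facilities for each set and a client of demand $1/|U|$ for each element. The service cost is $\sigma$ if the set contains the element and $\sigma+1$ otherwise. Every penalty is $\sigma+1$. Then $C(S)=\sigma+u(S)$, and (1) holds when $\sigma=1/2$. Opening all copies of a cover uses at most $ak$ facilities and has service cost at most $\sigma+p^a$.

For the URFLP, let each facility cost $q\zeta/k$. The optimum is then at most $\sigma+p^a+aq\zeta$. Suppose an algorithm has a ratio below the first bound in (5). Its output $S$, with $\beta=q|S|/k$, satisfies
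$$
\zeta\beta+u(S)\le\zeta+\zeta\ln(1/\zeta)-\delta
$$
for some constant $\delta>0$. Since $\zeta+\zeta\ln(1/\zeta)=\min_x(\zeta x+e^{-x})\le\zeta\beta+e^{-\beta}$, we get $u(S)\le e^{-\beta}-\delta$. This contradicts Lemma 6.

For the median problem, allow $ak$ facilities. A ratio below the second bound gives $u(S)\le e^{-aq}-\delta\le e^{-q|S|/k}-\delta$, which is the same contradiction.

Now take $\zeta=p^a$. The first bound becomes
$$
\frac{\sigma+p^a(1+a\ln(1/p))}{\sigma+p^a(1+aq)}.
$$
For (a), put $\sigma=0$ and let $a\to\infty$. This bound tends to $\gamma(p)$, and the second bound $(e^{-q}/p)^a$ tends to infinity.

For (b), put $\sigma=1/2$ and $a=\lfloor x/q\rfloor$ with $x=3/2$. Since $\ln(1/p)=q+q^2/2+O(q^3)$, the two bounds are
$$
1+\frac{x+o(1)}{e^x+2+2x}\,q\qquad\text{and}\qquad1+\frac{x+o(1)}{e^x+2}\,q .
$$
The coefficients of $q$ tend to $0.1581\ldots$ and $0.2314\ldots$. □

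The hardness row of Table 1 is (5) with $(a,\zeta)=(1,0.45)$, $(2,1/3)$, $(4,0.28)$, and $(14,0.24)$.

## 6. Heuristics

The greedy adding and substitution heuristic (GADS-H) of Shen et al. (2011) uses three moves: add a facility, drop one, or substitute one for another. Their version stops after a second round of additions. We let the rounds continue until no move lowers $v$, and call the result a *local optimum*. Below, $S$ is a local optimum of the URFLP and $O$ is any solution.

### 6.1. Metric Costs and Uniform Failure Probabilities

Let all $p_i=p\in[0,1)$, with the convention $0^0=1$, and assume (1). Define
$$
\operatorname{dist}(s,o)=\min_{j\in D}(c_{sj}+c_{oj}).
$$
Pair each facility of $S\cap O$ with itself. Then repeatedly pair the closest unpaired $s\in S\setminus O$ and $o\in O\setminus S$, until one side is exhausted. Let $M=M_j(t)$ be the number of pairs contained in $B$, and put
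$$
a=|S\cap B|-M,\qquad b=|O\cap B|-M .
$$

**Lemma 7.** $M_j(t)\ge\min\{|S\cap I|,|O\cap I|\}$.

*Proof.* Suppose not. Then there are $s\in S\cap I$ and $o\in O\cap I$, neither of which belongs to a pair contained in $B$. In particular, $s\notin O$ and $o\notin S$. At least one of the two is paired. By symmetry, suppose that $s$ was paired first, with partner $o'$. As $o$ was available at that time,
$$
\operatorname{dist}(s,o')\le\operatorname{dist}(s,o)\le2t/3.
$$
By (1), $c_{o'j}\le\operatorname{dist}(s,o')+c_{sj}\le t$. So the pair $(s,o')$ is contained in $B$, a contradiction. □

Let $H(a)=p^a+aqp^{a-1}$, with $H(0)=1$. This is the probability that at most one of $a$ facilities survives, so $H(a)\le1$.

**Lemma 8.** *For all integers $a,b\ge0$, we have $pH(a)+qp^{\min(a,b)}\le p^b+qbp^a$.*

*Proof.* If $b\ge a$, the left side equals $p^a(1+qa)$. By Bernoulli's inequality, the right side is
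$$
p^a(p^{b-a}+qb)\ge p^a\big(1-q(b-a)+qb\big)=p^a(1+qa).
$$
If $b<a$, then
$$
pH(a)+qp^b-qbp^a=p^{b+1}H(a-b)+qp^b\le p^b.\qquad\square
$$

**Theorem 5.** *If the costs are metric and all $p_i=p\in[0,1)$, every local optimum of the URFLP satisfies*
$$
v(S)\le\frac{3}{1+2p}\,v(O).
$$

*Proof.* Put
$$
X=\langle p^MH(a)\rangle,\qquad Y=q\langle bp^{M+a}\rangle,\qquad Z=\langle p^{M+\min(a,b)}\rangle .
$$
Note that $C(S)=\langle p^{M+a}\rangle$ and $C(O)=\langle p^{M+b}\rangle$.

Adding a facility of $O\setminus S$ does not improve $S$, and each ball contains at least $b$ such facilities. Summing over them gives
$$
Y\le f(O). \tag{6}
$$

Next consider the following moves, each applied to $S$ separately:

- substitute $o$ for $s$, for each pair $(s,o)$ with $s\ne o$;
- drop each unpaired $s\in S$;
- add each unpaired $o\in O$.

For a given ball, exactly $a$ of these moves lower its number of open facilities by one, and exactly $b$ raise it by one. The others leave it unchanged. Since no move improves $S$,
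$$
0\le f(O)-f(S)+q\langle ap^{M+a-1}\rangle-Y .
$$
Adding $C(S)$ and rearranging, we obtain
$$
v(S)\le f(O)+X-Y. \tag{7}
$$

Lemma 7 and (2) give $X\le\langle p^M\rangle\le3Z$. Lemma 8 gives $pX+qZ\le C(O)+Y$. Hence $(p+q/3)X\le C(O)+Y$. In other words, $X\le\rho\,(C(O)+Y)$ with $\rho=3/(1+2p)\ge1$. Substituting into (7) and using (6),
$$
v(S)\le f(O)+(\rho-1)Y+\rho\,C(O)\le\rho\,v(O).\qquad\square
$$

To obtain polynomial running time, accept only moves that save more than $\varepsilon v(S)/|F|$. Inequalities (6) and (7) each sum at most $|F|$ moves, so each acquires an error of at most $\varepsilon v(S)$. The ratio becomes $\rho/(1-\rho\varepsilon)$. Thus the heuristic of Shen et al., run in this way, has a better guarantee than their 4-approximation algorithm at every failure probability.

### 6.2. Arbitrary Costs and Site-Dependent Failure Probabilities

**Theorem 6.** *If $p_i\ge p>0$, then for arbitrary costs every local optimum of the URFLP satisfies $v(S)\le v(O)/p$.*

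*Proof.* Write $\gamma=\gamma(p)$, and for each ball put
$$
Q=\prod_{i\in S\cap B}p_i,\qquad x=\sum_{i\in(S\setminus O)\cap B}w_i,\qquad x'=\sum_{i\in(O\setminus S)\cap B}w_i .
$$
The functions $(e^w-1)/w$ and $w/(1-e^{-w})$ are increasing. Therefore $1/p_i-1\le w_i/(p\gamma)$ and $1-p_i\ge w_i/\gamma$. Summing over the drop moves of $S\setminus O$ and the add moves of $O\setminus S$ gives
$$
p\gamma\,f(S\setminus O)\le\langle Qx\rangle,\qquad\langle Qx'\rangle\le\gamma\,f(O\setminus S).
$$
It follows that
$$
C(O)=\langle Qe^{x-x'}\rangle\ge\langle Q(1+x-x')\rangle\ge C(S)+p\gamma\,f(S\setminus O)-\gamma\,f(O\setminus S).
$$
Since $p\gamma\le1\le\gamma$, this implies $p\gamma\,v(S)\le\gamma\,v(O)$. □

### 6.3. Lower Bounds for the Heuristic

**Proposition 1.** *Let all $p_i=p$. For metric costs, the worst-case ratio of GADS-H is at least $1+2q/(3e)$, and it is at least 3 when $p=0$. For arbitrary costs and $p>0$, it is at least $1/p$.*

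*Proof.* Fix $a\ge1$, and let $\sigma$ be as in Theorem 4. Take $\ell$ clients of demand 1 and penalty $\sigma+1$. There are $a$ *shared* facilities. Each has service cost $\sigma$ to every client and opening cost $(\ell-1)qp^{a-1}$. Each client also has $a$ *private* facilities, with service cost $\sigma$ to that client and $\sigma+1$ to the others. Each private facility has opening cost $qp^a$.

Suppose that $s<a$ shared facilities are open and no others. Adding a shared facility saves at least $qp^s$, and adding a private one saves $q(p^s-p^a)$. So greedy adding opens the set $S$ of all shared facilities, if ties are broken in their favor.

At $S$, an addition changes the cost by 0, a drop by $qp^{a-1}$, and a substitution by $qp^a$. Hence the heuristic stops. Let $O$ be the set of all private facilities. As $\ell\to\infty$,
$$
\frac{v(S)}{v(O)}\to\frac{\sigma+p^a+aqp^{a-1}}{\sigma+p^a+aqp^a}.
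$$

For $\sigma=0$, this tends to $1/p$ as $a\to\infty$. For $\sigma=1/2$, it equals
$$
1+\frac{2aq^2p^{a-1}}{1+2p^a(1+aq)},
$$
which is 3 when $p=0$ and $a=1$. In general, take $a=\lfloor1/q\rfloor$, so that $1/(a+1)<q\le1/a$. The function $aq(1-q)^{a-1}$ is increasing in $q$ on this range, so it is at least $(a/(a+1))^a>1/e$. Also $p^a(1+aq)\le(1-q^2)^a\le1$. The ratio is therefore at least $1+2q/(3e)$. □

## 7. Conclusions

A lower bound on the failure probabilities makes reliable facility location easier to approximate. As that bound tends to 1, the best attainable ratio is $1+\Theta(1-p)$. With opening costs alone this needs no triangle inequality, and for arbitrary costs we have determined the threshold exactly. Under hard budgets the triangle inequality is essential.

Several questions remain. In the metric case we have determined the order of the threshold but not its leading coefficient, which for the URFLP lies between 0.158 and 0.262. We do not know the exact metric locality gap for $0<p<1$. Our guarantees for site-dependent probabilities also deteriorate as the smallest one approaches zero. They therefore answer the question of Shen et al. (2011) on constant-factor approximation with nonuniform failures only for probabilities bounded away from zero.
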